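\documentclass[a4paper,12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\def\N{\mathbb{N}}
\def\R{\mathbb{R}}
\def\C{\mathcal{C}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Tow}{\operatorname{Tow}}
\newcommand{\New}{\mathsf{new}}
\newcommand{\Step}{\mathsf{step}}
\newcommand{\Undo}{\mathsf{undo}}
\newcommand{\up}{{\uparrow}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\call}{\mathsf{c}}

\begin{document}

\title[Flexibility of invariance pressures]{Flexibility of invariance pressures and Bowen's equations for switched affine control systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

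\begin{abstract}
We determine which pairs of functions on $\R^m$ are the Pesin-Pitskel and the upper capacity invariance pressure of an $m$-parameter linear family of potentials, for a discrete-time control system with a given invariant partition. Two inequalities of H\"older type are necessary and sufficient. Moreover, all such pairs obeying a given linear growth bound occur in one system of finitely many affine maps of $\R^{m+15}$, with fixed potentials, when a single hyperplane slides in a polyhedral partition of a cube. We also characterize the pairs formed by the roots of the two Bowen's equations, namely the BS invariance dimension and the induced invariance pressure of the zero potential, as functions on a finitely generated cone of positive scaling functions.
\end{abstract}
\keywords{Control systems; Bowen's equations; Invariance pressure; BS invariance dimension; Piecewise affine maps}
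\subjclass[2020]{37B40, 37D35, 93C30, 93C55}
\maketitle

\section{Introduction}

Topological pressure can be defined on a non-compact set in two ways. Covers by orbit segments of equal length give the upper capacity pressure. Covers by segments of varying length give the pressure of Pesin and Pitskel \cite{pp84}, which extends Bowen's entropy \cite{b73}. Since Bowen's work on quasi-circles \cite{b79}, zeros of pressure functions have served to compute dimensions. The zero of the Pesin-Pitskel pressure is the BS dimension of Barreira and Schmeling \cite{bs00}, and the zero of the classical pressure is the induced pressure studied in \cite{jkl14,xc15}.

For control systems, Nair et al. \cite{nemm04} and Colonius and Kawan \cite{ck09} introduced entropies that measure the information needed to keep a set $Q$ invariant. Colonius et al. \cite{csc19} added a potential $\varphi$ on the control range $U$. Huang and Zhong \cite{hz18,zh19} attached to each invariant partition $\C$ of $Q$ an upper capacity invariance pressure $P_{inv}(\varphi,Q,\C)$ and a Pesin-Pitskel invariance pressure $P_\C(\varphi,Z,Q)$, where $Z\subset Q$. Yang, Chen, Yang and Zhou \cite{ycyz} then proved a Bowen's equation for each. For $\psi>0$, the equations
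\begin{equation}\label{bowen}
P_\C(-\lambda\psi,Q,Q)=0\qquad\text{and}\qquad P_{inv}(-\lambda\psi,Q,\C)=0
\end{equation}
have unique roots, which are the BS invariance dimension $\dim^{BS}_\C(\psi,Q,Q)$ and the induced invariance pressure $P_{inv,\psi}(0,Q,\C)$, respectively. They showed that the left-hand sides are Lipschitz and strictly decreasing in $\lambda$, and that the two roots agree if only finite covers are allowed in the definition of $P_\C$ \cite[Corollary 4.7]{ycyz}.

This paper asks how far these results can be improved. Are the two pressures more regular than Lipschitz? What relation between the two roots survives when countable covers are allowed? Do the answers change for affine maps and polyhedral partitions? We first give a relation that holds in general.

\begin{thm}\label{A}
Let $Q$ be a controlled invariant set of a discrete-time control system, $\C$ an invariant partition of $Q$, and $Z\subset Q$ non-empty. Let $\varphi,\psi\in C(U,\R)$, and let $\alpha,\beta\ge0$ with $\alpha+\beta\ge1$. Then
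\begin{align*}
P_\C(\alpha\varphi+\beta\psi,Z,Q)&\le\alpha P_\C(\varphi,Z,Q)+\beta P_{inv}(\psi,Q,\C),\\
P_{inv}(\alpha\varphi+\beta\psi,Q,\C)&\le\alpha P_{inv}(\varphi,Q,\C)+\beta P_{inv}(\psi,Q,\C).
\end{align*}
\end{thm}

The proof is a variant of the usual argument for the convexity of pressure. Our main result is that there is no other constraint along finite-dimensional families of potentials. Call a pair of functions $f,\bar f:\R^m\to\R$ \emph{compatible} if
\begin{equation}\label{compat}
f(\alpha s+\beta t)\le\alpha f(s)+\beta\bar f(t),\qquad
\bar f(\alpha s+\beta t)\le\alpha\bar f(s)+\beta\bar f(t)
\end{equation}
whenever $s,t\in\R^m$, $\alpha,\beta\ge0$ and $\alpha+\beta\ge1$. Given potentials $\varphi_1,\dots,\varphi_m$, write $\varphi_t=\sum_it_i\varphi_i$.

A \emph{switched affine system} is a control system $x_{n+1}=u_n(x_n)$ whose control range $U$ is a finite set of affine self-maps of a Euclidean space. By a \emph{sliding family} we mean a family $(\C_\theta)_{\theta\in[0,1]}$ of invariant partitions of a cube, with time step $1$, that has two properties. Each cell has non-empty interior and is defined by finitely many strict or non-strict linear inequalities. The cell of a point and its control are determined, by a rule independent of $\theta$, from the position of the point relative to finitely many fixed hyperplanes and the hyperplane on which the first coordinate equals $\theta$.

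\begin{thm}\label{B}
Let $m\ge1$ and $k\ge2$ be integers. There are a switched affine system on $\R^{m+15}$, a cube $Q$ with a sliding family $(\C_\theta)$, and potentials $\varphi_1,\dots,\varphi_m:U\to\{-1,1\}$ with the following property. For every compatible pair $(f,\bar f)$ with $\bar f(t)\le\log k+\|t\|_1$ on $\R^m$, there is $\theta\in[0,1]$ such that
\[
P_{\C_\theta}(\varphi_t,Q,Q)=f(t)\quad\text{and}\quad P_{inv}(\varphi_t,Q,\C_\theta)=\bar f(t)\qquad\text{for all }t\in\R^m.
\]
Consequently, a pair of functions on $\R^m$ is the pair of invariance pressures of $\varphi_t$ for some control system, invariant partition and continuous potentials if and only if it is compatible.
\end{thm}

Thus, even for polyhedral partitions, the Pesin-Pitskel invariance pressure can be strictly concave on an interval, and both pressures can fail to be differentiable on a dense subset of an interval (Example \ref{ex1}). The same system settles the question about the two roots. We put $1/0=\infty$.

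\begin{thm}\label{C}
For functions $d,\bar d:(0,\infty)^m\to[0,\infty)$, the following are equivalent.
\begin{enumerate}
\item There are a control system, a controlled invariant set $Q$, an invariant partition $\C$, and non-negative $\psi_1,\dots,\psi_m\in C(U,\R)$ with positive sum, such that for all $a\in(0,\infty)^m$ and $\psi_a=\sum_ia_i\psi_i$,
\[
\dim^{BS}_\C(\psi_a,Q,Q)=d(a),\qquad P_{inv,\psi_a}(0,Q,\C)=\bar d(a).
\]
\item Both functions are homogeneous of degree $-1$, and for all $a,a'$,
\begin{equation}\label{harm}
\frac1{d(a+a')}\ge\frac1{d(a)}+\frac1{\bar d(a')},\qquad
\frac1{\bar d(a+a')}\ge\frac1{\bar d(a)}+\frac1{\bar d(a')}.
\end{equation}
\end{enumerate}
If {\rm(2)} holds and $\bar d(1,\dots,1)\le\log k$, then {\rm(1)} holds for the system of Theorem \ref{B}, one of the partitions $\C_\theta$, and the indicator functions $\psi_i$ of a fixed partition of $U$.
\end{thm}

The closest earlier result we know is due to Kucherenko and Quas \cite{kq22}. They showed that a convex Lipschitz function on $(c,\infty)^m$, $c>0$, whose supporting hyperplanes have bounded non-negative intercepts, is the pressure function of $m$ continuous potentials on a full shift. There the potentials are chosen from an infinite-dimensional space, and the two pressures coincide. In Theorem \ref{B} the potentials are fixed and take two values, the only free choice is one real number, and a second, generally non-convex, pressure is prescribed as well. For piecewise affine maps, it is known that singularities can create entropy \cite{buz09,kr06}. In \cite[Example 3]{kr06} there are exponentially many cylinders, although all regular orbits end in a region where the map is the identity. So the mere existence of a gap between the two entropies is not new. What we add is the exact range of both pressures and both roots.

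The proof borrows several ideas. As in \cite{kq22}, each supporting hyperplane is produced by combining a rotation, which gives its slope, with an expanding map, which gives its intercept. The choice of hyperplanes is supervised by a machine. Its simulation by a piecewise affine map follows \cite{moo90,kcg94}, and storing a table in a real parameter follows \cite{ss94}. Such simulations have been used to prove that stability and entropy cannot be computed \cite{bbkpt01,koi01}. The difficulty here is that $P_{inv}$ sees every initial state. The machine must therefore work in uniformly bounded time from arbitrary memory contents, and it must contribute no entropy. We achieve this by recursive self-calls, an idea of Hooper \cite{hoo66}; our scheduler is in the spirit of the machine in \cite{cot17}. Finally, the oscillation that separates the two pressures resembles that of irrational flows with several stopping points \cite{ag22}.

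Section 2 fixes the notation. In section 3 we prove Theorem \ref{A} and a max-min representation of compatible pairs. In section 4 we construct the system and prove Theorem \ref{B}. Section 5 contains the proof of Theorem \ref{C}.

\section{Control systems and their invariance pressures}

In this section we recall the definitions from \cite{zh19,ycyz} that we use.

A \emph{discrete-time control system} is a recursion $x_{n+1}=F(x_n,u_n)$ on a metric space $X$, where the controls $u_n$ lie in a compact metric space $U$ and each $F(\cdot,u)$ is continuous. Write $\phi(n,x,\omega)$ for the state reached from $x$ after $n$ steps of the control sequence $\omega$. A non-empty compact set $Q\subset X$ is \emph{controlled invariant} if each of its points can be kept in $Q$ forever. An \emph{invariant partition} $\C=(\mathcal A,\tau,\nu)$ of $Q$ consists of a finite Borel partition $\mathcal A=\{A_1,\dots,A_q\}$, a time step $\tau\ge1$, and controls $\nu(A_i)\in U^\tau$ with $\phi(j,A_i,\nu(A_i))\subset Q$ for $0\le j\le\tau$.

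For a word $s=s_0\cdots s_{n-1}$ of length $|s|=n$ over $\{1,\dots,q\}$, let $\omega_s$ be the concatenation of $\nu(A_{s_0}),\dots,\nu(A_{s_{n-1}})$. The \emph{cylinder} of $s$ is
\[
\C_s(Q)=\{x\in Q:\phi(j\tau,x,\omega_s)\in A_{s_j}\text{ for }0\le j<n\}.
\]
Let $\mathcal L^n$ be the set of words of length $n$ with non-empty cylinder. For $\varphi\in C(U,\R)$, let $S\varphi(s)$ be the sum of $\varphi$ over the $n\tau$ entries of $\omega_s$.

\begin{df}
The \emph{upper capacity invariance pressure} is
\[
P_{inv}(\varphi,Q,\C)=\limsup_{n\to\infty}\frac1{n\tau}\log\sum_{s\in\mathcal L^n}e^{S\varphi(s)}.
\]
For non-empty $Z\subset Q$, put
\[
M_\C(\varphi,Z,Q,\lambda)=\lim_{N\to\infty}\inf_{\mathcal G}\sum_{s\in\mathcal G}e^{S\varphi(s)-\lambda|s|\tau},
\]
where $\mathcal G$ runs over the subsets of $\bigcup_{n\ge N}\mathcal L^n$ whose cylinders cover $Z$. The \emph{Pesin-Pitskel invariance pressure} $P_\C(\varphi,Z,Q)$ is the value of $\lambda$ at which this quantity drops from $\infty$ to $0$.
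\end{df}

Both pressures are finite. By \cite[Theorems 1.2 and 1.3]{ycyz} and their proofs, for $\psi>0$ the left-hand sides in \eqref{bowen} are continuous and strictly decreasing in $\lambda$, and they vanish at the non-negative numbers $\dim^{BS}_\C(\psi,Q,Q)$ and $P_{inv,\psi}(0,Q,\C)$. We use nothing else about these two numbers.

\section{Inequalities between the two invariance pressures}

In this section we prove Theorem \ref{A} and then express every compatible pair in terms of affine functions.

\subsection{Proof of Theorem \ref{A}}

\begin{proof}[Proof of Theorem \ref{A}]
Let $\lambda>P_\C(\varphi,Z,Q)$ and $\lambda'>P_{inv}(\psi,Q,\C)$, and put
\[
a_s=e^{S\varphi(s)-\lambda|s|\tau},\qquad b_s=e^{S\psi(s)-\lambda'|s|\tau}.
\]
The sum of $b_s$ over $\bigcup_n\mathcal L^n$ converges. Hence, given $0<\epsilon<1$, for all large $N$ there is a cover $\mathcal G\subset\bigcup_{n\ge N}\mathcal L^n$ of $Z$ with $\sum_{\mathcal G}a_s<\epsilon$ and $\sum_{\mathcal G}b_s<\epsilon$. Since $a_s,b_s<1$ on $\mathcal G$ and $\alpha+\beta\ge1$,
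\[
\sum_{s\in\mathcal G}a_s^\alpha b_s^\beta\le\sum_{s\in\mathcal G}\max\{a_s,b_s\}<2\epsilon.
\]
Thus $P_\C(\alpha\varphi+\beta\psi,Z,Q)\le\alpha\lambda+\beta\lambda'$, which gives the first inequality. For the second, take $\lambda>P_{inv}(\varphi,Q,\C)$ and apply the same estimate to $\mathcal G=\mathcal L^n$ for all large $n$.
\end{proof}

\subsection{A max-min representation of compatible pairs}

For $v=(v_0,\dots,v_m)\in[0,1]^{m+1}$, define the affine function
\[
\ell_v(t)=v_0\log k+\sum_{i=1}^m(2v_i-1)t_i.
\]
Writing a Lipschitz function as a max-min of affine functions is a standard device \cite{eva84}. Here the affine functions must also lie below $\bar f$ and be non-negative at the origin.

\begin{prop}\label{maxmin}
Let $(f,\bar f)$ be compatible, with $\bar f(t)\le\log k+\|t\|_1$ on $\R^m$. Then there are a compact set $G\subset[0,1]^{m+1}$ and non-empty compact subsets $G_1,G_2,\dots$ of $G$ such that for all $t$,
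\[
\bar f(t)=\max_{v\in G}\ell_v(t),\qquad f(t)=\sup_j\min_{v\in G_j}\ell_v(t).
\]
\end{prop}

\begin{proof}
Let $G$ be the set of affine functions $\ell\le\bar f$ with $\ell(0)\ge0$. By the growth bound, each of them equals $\ell_v$ for a unique $v\in[0,1]^{m+1}$, so we regard $G$ as a compact convex subset of this cube. If $\ell\in G$, then its linear part $\ell^\circ=\ell-\ell(0)$ also lies in $G$.

By \eqref{compat}, $\bar f$ is convex, $\bar f(2s)\le2\bar f(s)$, and $f\le\bar f$. If $\ell$ supports $\bar f$ at $s$, then $\ell(0)=2\ell(s)-\ell(2s)\ge2\bar f(s)-\bar f(2s)\ge0$. Hence $\bar f=\max_{\ell\in G}\ell$.

We claim that for all $a,a'\ge0$ and $s,t\in\R^m$,
\begin{equation}\label{key}
af(s)-a'f(t)\le\max_{\ell\in G}\big(a\ell(s)-a'\ell(t)\big).
\end{equation}
Put $r=as-a't$. Suppose $a>0$, $\epsilon>0$ and $a'+\epsilon\ge a$. Applying \eqref{compat} to $s=\frac{a'}at+\frac\epsilon a\cdot\frac r\epsilon$ gives
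\[
af(s)-a'f(t)\le\epsilon\bar f(r/\epsilon)=\max_{\ell\in G}\big(\epsilon\ell(0)+\ell^\circ(r)\big).
\]
If $a>a'$, the choice $\epsilon=a-a'$ yields \eqref{key}. If $0<a\le a'$, let $\epsilon\to0$ and use $\ell^\circ\in G$. The case $a=0$ follows by continuity in $a$. Taking $a=a'=1$ in \eqref{key} shows that $f$ is continuous.

For $s\in\mathbb Q^m$ and rational $c<f(s)$, put $G_{s,c}=\{\ell\in G:\ell(s)\ge c\}$. This compact set is non-empty because $f\le\bar f$. Fix $t$. If $\ell(t)>f(t)$ for all $\ell\in G_{s,c}$, then the compact convex set
\[
\{(\ell(s)-c,\ f(t)-\ell(t)):\ell\in G\}
\]
misses the quadrant $[0,\infty)^2$. Separating the two sets gives $a,a'\ge0$ with
\[
\max_{\ell\in G}\big(a\ell(s)-a'\ell(t)\big)<ac-a'f(t)\le af(s)-a'f(t),
\]
contrary to \eqref{key}. Since every $\ell\in G$ is $1$-Lipschitz for $\|\cdot\|_1$, we obtain
\[
c-\|s-t\|_1\le\min_{\ell\in G_{s,c}}\ell(t)\le f(t).
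\]
Letting $(s,c)\to(t,f(t))$ shows that the countably many sets $G_{s,c}$ are as required.
\end{proof}

\section{Realization of the two invariance pressures}

In this section we build a machine in subsection 4.1, place it inside a control system in subsection 4.2, and compute the pressures in subsection 4.3. Theorem \ref{B} is proved in subsection 4.4.

The system will try the vectors $v$ of a dense sequence one after another. While it holds $v$, it produces pressure at the rate $\ell_v(t)$. The machine soon rejects a vector that is far from a prescribed set, whereas a vector close to that set may be held long enough to outweigh the whole past.

Fix $m$ and $k$. Distances are taken in the maximum norm, $\{\cdot\}$ denotes the fractional part, and $\gamma=(\sqrt5-1)/2$. We use the Denjoy-Koksma inequality \cite{her79}: if $N$ is a Fibonacci number and $h$ has bounded variation on the circle, then for every $\rho$,
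\begin{equation}\label{dk}
\Big|\sum_{j=0}^{N-1}h(\{\rho+j\gamma\})-N\int_0^1h\Big|\le\operatorname{Var}(h).
\end{equation}

\subsection{A machine that works from every configuration}

A \emph{stack} is a one-sided infinite word over a finite alphabet with at least two letters. Its first letter is its \emph{top}. A \emph{machine} has finitely many states, finitely many stacks, and a \emph{head} $\rho\in[0,1)$. Its input is a pair $(\theta,z)\in[0,1]\times[0,1]^{m+2}$. A \emph{configuration} is any choice of state, stack contents and head. The \emph{view} of a configuration consists of the state, the top two letters of each stack, and the truth values of
\[
\rho<\theta,\qquad\rho<z_1,\quad\dots,\quad\rho<z_{m+2}.
\]
Each step is determined by the view. A step may change the state, replace at most two top letters of each stack by a finite word, exchange two stacks with the same alphabet, and move the head to $\{\rho\pm\gamma\}$.

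\begin{prop}\label{machine}
There is a machine with five stacks, a set of \emph{alarm} states, and a \emph{standard} configuration with constant stacks and $\rho=0$, which has the following property. Let $E\subset[0,1]^{m+2}$ be non-empty and compact, and let $\delta_1\ge\delta_2\ge\cdots$ be positive rationals tending to $0$. Then there is $\theta\in[0,1]$ such that the following hold on all inputs $(\theta,z)$.
\begin{enumerate}
\item For each $\epsilon>0$ there is $C(\epsilon)$ such that, if $\dist(z,E)\ge\epsilon$, every configuration leads to an alarm in fewer than $C(\epsilon)$ steps.
\item If $\dist(z,E)\le\delta_n$, the standard configuration does not lead to an alarm within $n$ steps.
\item During the first $n\ge2$ steps, only the top $O(\log^3n)$ letters of each initial stack enter the view, uniformly in $z$ and in the initial configuration.
\end{enumerate}
\end{prop}

\begin{proof}
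The proof has four steps.

\smallskip
\emph{Step 1. A machine $M$ that works from a clean start.}
Choose finite sets $E_j\subset\mathbb Q^{m+2}$ within Hausdorff distance $\delta_j$ of $E$. Write the list $(\delta_1,E_1),(\delta_2,E_2),\dots$ as a binary sequence $\theta_1\theta_2\cdots$ in a fixed self-delimiting code, and put $\theta=\sum_i\theta_i4^{-i}$.

Moving the head forward $N$ times, with $N$ a Fibonacci number, and counting the true comparisons gives $\theta$ and $z$ to within $2/N$, by \eqref{dk}. This holds for every starting position of the head. An approximation of $\theta$ to within $4^{-i-1}$ determines $\theta_1,\dots,\theta_i$. So there is an algorithm, independent of $E$ and $(\delta_n)$, that works in phases $j=1,2,\dots$ as follows. It decodes $(\delta_j,E_j)$, computes a rational $z'$ with $|z'-z|\le\delta_j$, and halts if $\dist(z',E_j)>3\delta_j$.

Two stacks can simulate the work tape of a Turing machine. We may therefore implement this algorithm by a machine $M$ with two stacks. Each instruction of $M$ depends on the state, the top letters and the comparisons. It replaces each top letter by a word of length at most two, and moves the head by $0$ or $\gamma$. We define an instruction in every situation, and let the halting state change nothing. A \emph{proper run} starts in the initial state, with any head and with a marker $\#$ on top of both stacks. It treats the markers as the bottoms of the stacks and never removes them. We arrange that each phase takes at least one step.

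Note that $|\dist(z',E_j)-\dist(z,E)|\le2\delta_j$. Also, the number of head moves in the first $j$ phases is bounded in terms of $\theta$ and $j$, so these phases can proceed in only finitely many ways. This gives two facts.
\begin{itemize}
\item[(a)] If $\dist(z,E)>5\delta_j$, all proper runs halt within a time depending only on $\theta$ and $j$.
\item[(b)] If $\dist(z,E)\le\delta_n$, no proper run halts within $n$ steps.
\end{itemize}

\smallskip
\emph{Step 2. Three operations.}
Add a third stack, the \emph{log}. By the \emph{data} we mean a configuration of $M$ together with the log. The operation $\Step$ executes one instruction of $M$. The operation $\New$ pushes $\#$ on both stacks of $M$ and puts $M$ in its initial state. Each of the two also pushes one letter on the log, recording the old state, the old top letters, the lengths of the words replacing them, and the head move.

The operation $\Undo$ removes the top letter of the log and acts as that letter dictates. On each stack of $M$, it replaces the recorded number of top letters by the recorded old letter. It also restores the recorded state and reverses the recorded head move. All three operations are defined on arbitrary data, and $\Undo$ exactly cancels an immediately preceding $\New$ or $\Step$.

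\smallskip
\emph{Step 3. The scheduler.}
The operations are issued by a scheduler with four modes $\up,\dn,\call_\up,\call_\dn$ and two stacks over $\{1,\up,\dn\}$. We write its configuration as (mode, first stack, second stack). With $\mu\in\{\up,\dn\}$, its rules are
\[
\begin{array}{llcll}
\text{(R1)}&(\up,\ Y,\ 1Y')&\to&(\call_\up,\ 1Y,\ Y'),&\text{perform }\Step;\\
\text{(R2)}&(\up,\ Y,\ Y')&\to&(\dn,\ Y,\ Y'),&\text{if the top of $Y'$ is not }1;\\
\text{(R3)}&(\dn,\ 1Y,\ Y')&\to&(\call_\dn,\ Y,\ 1Y'),&\text{perform }\Undo;\\
\text{(R4)}&(\dn,\ \mu Y,\ Y')&\to&(\mu,\ 1Y',\ Y),&\text{perform }\Undo;\\
\text{(R5)}&(\call_\mu,\ 1Y,\ Y')&\to&(\up,\ \mu Y',\ Y),&\text{perform }\New;\\
\text{(R6)}&(\call_\mu,\ Y,\ Y')&\to&(\mu,\ Y,\ Y'),&\text{if the top of $Y$ is not }1.
\end{array}
\]
Exactly one rule applies to each configuration. The scheduler and the data together form our machine. Its alarm states are those in which $M$ is in the halting state. In the standard configuration the scheduler is $(\call_\up,1^\infty,1^\infty)$, $M$ is in its initial state, the other stacks are constant, and $\rho=0$.

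The \emph{height} is the number of leading $1$'s of the first stack, possibly infinite. A \emph{call} begins whenever the mode is $\call_\mu$. We claim that a call begun at finite height $i$ ends, after a number $T_i$ of steps depending only on $i$, in mode $\mu$ with both scheduler stacks and the data restored.

For $i=0$ this is (R6). For $i\ge1$, rule (R5) takes $(\call_\mu,1^iY,Y')$ to $(\up,\mu Y',1^{i-1}Y)$. By induction, (R1) is then applied $i-1$ times, followed by calls of heights $1,\dots,i-1$ in turn. After (R2), rule (R3) is applied $i-1$ times, followed by calls of heights $i-2,\dots,0$. Finally (R4) takes $(\dn,\mu Y',1^{i-1}Y)$ to $(\mu,1^iY,Y')$. The operations performed, in order of time, form the word
\begin{equation}\label{W}
W_i=\New\,(\Step\,W_1)\cdots(\Step\,W_{i-1})\,(\Undo\,W_{i-2})\cdots(\Undo\,W_0)\,\Undo,
\end{equation}
where $W_0$ is empty. This word cancels completely, which proves the claim. We have $T_0=1$, $T_1=3$ and $T_i>\sum_{h<i}T_h$, so $T_i\ge2^i$. A call of infinite height never ends, and performs $\New\,(\Step\,W_1)(\Step\,W_2)\cdots$.

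We record two consequences of \eqref{W}, the first by induction on $i$.
\begin{itemize}
\item[(c)] At any time in a call, the operations performed so far cancel to the empty word or to a word $\New\,\Step^{n_1}\cdots\New\,\Step^{n_r}$. In the latter case $M$ is in the state of a proper run after $n_r$ steps. In both cases the letters that were on the three data stacks when the call began are still there.
\item[(d)] In a call of height at least $j\ge1$, there is a time within the first $T_j$ steps at which the operations cancel to $\New\,\Step^{j-1}$.
\end{itemize}
The run from the standard configuration is a single call. So (b) and (c) prove (2).

\smallskip
\emph{Step 4. Runs from arbitrary configurations.}
Split a run into \emph{outer calls}, the maximal calls begun during the run, and the remaining \emph{outer steps}, which use (R1)--(R4). Apart from a possible call at time $0$, the outer calls are exactly those that follow outer steps (R1) and (R3). Cut the run into \emph{rounds} after each outer step (R4).

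Completed calls restore the scheduler stacks. Hence, along the outer steps of a round, the height first rises by unit steps and then falls by unit steps. Each finite height therefore occurs in at most two outer calls of a round, not counting a call at time $0$. If a completed round has maximal height $p$, its descent pushes $p$ letters $1$ on the second stack. By (R4), the next round starts at height at least $p+1$. So the maximal heights of the completed rounds strictly increase. Moreover, a completed round of maximal height $p\ge1$ contains a completed outer call of height $p-1$.

Consider an initial part of the run in which all completed outer calls have height less than $j$. By the last paragraph it meets at most $j+2$ rounds, and therefore
\begin{equation}\label{outer}
\text{it contains $O(j^2)$ outer calls and outer steps.}
\end{equation}
It follows that an outer call of height at least $j$ begins within $O(j^2T_j)$ steps. Together with (a) and (d), this proves (1).

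For (3), put $j=\lfloor\log_2n\rfloor+1$. Since $T_i\ge2^i$, \eqref{outer} applies to the first $n$ steps. An outer step exposes a bounded number of further letters of each stack. Now consider an outer call starting from $(\call_\mu,Y,Y')$. It exposes at most the top two letters of $Y'$ and, by (c), of each data stack. Before removing the $(i+2)$-th letter of $Y$, where $i\ge1$, it must complete a call of height $i$. So it exposes $O(j)$ letters of $Y$ within $n$ steps. In total, $O(j^3)$ letters are exposed.
\end{proof}

\subsection{The control system and its partitions}

We encode configurations of this machine by points $c\in[0,1)^7$. The first coordinate is the head $\rho$. Each of the next five represents a stack over $B$ letters by its expansion in base $B$, taken not to end in an infinite string of digits $B-1$. For the last coordinate we divide $[0,1)$ into intervals $[a,a')$, one for each state, and we always write a new state as the left endpoint of its interval. We number letters and states so that $c=0$ is the standard configuration. Replacing given top letters by a given word is an affine operation. So one step is an affine function of $c$ once the view and the truth values of $\rho<\gamma$ and $\rho<1-\gamma$ are fixed.

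Write the points of $\R^{m+15}$ as
\[
x=(c,\,b,\,v,\,y_1,\,y_2,\,y_3,\,\zeta,\,\kappa,\,\xi),\qquad c\in\R^7,\quad v=(v_0,\dots,v_m),
\]
the other entries being real numbers. Let $\Omega$ be the box in which $y_2,y_3\in(0,1]$ and all other coordinates lie in $[0,1)$. Fix $\eta\in(0,1)^{m+1}$ with $1,\eta_0,\dots,\eta_m$ rationally independent. For $0\le i\le m$, let $\sigma_i=\sigma_i(\zeta,v)$ be $1$ if $\zeta<v_i$ and $-1$ otherwise.

We define a map $T_\theta:x\mapsto x'$ of $\Omega$ into itself. In all cases,
\begin{gather*}
b'=b,\qquad y_3'=y_3/2,\qquad\zeta'=\{\zeta+\gamma\},\qquad\kappa'=\sum_{1\le i\le m,\ \sigma_i=1}2^{-i},\\
\xi'=\{k\xi\}\ \text{ if }\sigma_0=1,\qquad\xi'=\xi\ \text{ if }\sigma_0=-1.
\end{gather*}
If $c$ is not in an alarm state and $y_1+y_2<1$, then $c'$ is the next configuration of the machine on the input $(\theta,(b,v))$, and
\[
v'=v,\qquad y_1'=y_1+y_2,\qquad y_2'=y_2.
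\]
Otherwise the system \emph{restarts}:
\[
c'=0,\qquad v_i'=\{v_i+\eta_i\},\qquad y_1'=0,\qquad y_2'=y_3/2.
\]
Thus $y_1$ is a timer with speed $y_2$, the coordinate $\xi$ produces entropy, and $\kappa$ records the signs.

The \emph{type} of $x\in\Omega$ consists of the view of $c$, the signs $\sigma_0,\dots,\sigma_m$, and the truth values of
\[
y_1+y_2<1,\quad\rho<\gamma,\quad\rho<1-\gamma,\quad\zeta<1-\gamma,\quad v_i<1-\eta_i\ \ (0\le i\le m).
\]
Two points of $\Omega$ lie in the same cell if they have the same type and, when $\sigma_0=1$, the same digit $\lfloor k\xi\rfloor$. On each cell the formulas above give an affine map, which depends only on the type and the digit. We assign this map to the cell as its control.

Let $Q=[-1,2]^{m+15}$. The walls of $\Omega$ divide $Q\setminus\Omega$ into $3^{m+15}-1$ boxes. We take these as further cells, and assign to them the constant map onto a chosen point $x^*\in\Omega$ with $\kappa=0$. Let $U$ be the finite set of affine maps obtained from all types and digits, together with this constant map. We have defined invariant partitions $\C_\theta$ of $Q$, and $\theta$ enters only through the comparison $\rho<\theta$.

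Each non-empty cell in $\Omega$ has interior points. Indeed, it is the product of a triangle in $(y_1,y_2)$, an interval in $y_3$, and a polyhedron in the other coordinates. From any point of that polyhedron we reach an interior point by increasing $\rho$ and $\zeta$ by $2\epsilon$ and the remaining coordinates by $\epsilon$, for small $\epsilon>0$. So $(\C_\theta)$ is a sliding family.

Every $u\in U$ has a constant $\kappa$-component. Put $\varphi_i(u)=1$ if the $i$-th binary digit of this constant is $1$, and $\varphi_i(u)=-1$ otherwise. The control used at $x\in\Omega$ then satisfies $\varphi_i(u)=\sigma_i$.

\subsection{Computation of the pressures}

For $g:\{-1,1\}^m\to\R$, define a continuous function on $[0,1]^{m+1}$ by
\[
\Lambda_g(v)=v_0\log k+\int_0^1g\big(\sigma_1(\zeta,v),\dots,\sigma_m(\zeta,v)\big)\,d\zeta.
\]

\begin{prop}\label{real}
Let $G\subset[0,1]^{m+1}$ be compact, and let $G_1,G_2,\dots$ be non-empty compact subsets of $G$. Then there is $\theta$ such that for every $g$, the potential $\varphi=g(\varphi_1,\dots,\varphi_m)$ satisfies
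\[
P_{inv}(\varphi,Q,\C_\theta)=\max_G\Lambda_g,\qquad P_{\C_\theta}(\varphi,Q,Q)=\sup_j\min_{G_j}\Lambda_g.
\]
\end{prop}

We first choose $\theta$. The set
\[
E=(\{0\}\times G)\cup\bigcup_{j\ge1}\Big(\Big[\frac1{j+1},\frac1j\Big]\times G_j\Big)
\]
is compact. Its fibres $E_b=\{v:(b,v)\in E\}$, $b\in[0,1)$, lie in $E_0=G$. Each fibre contains some $G_j$, and each $G_j$ is a fibre. Hence
\begin{equation}\label{fibres}
\sup_{b\in[0,1)}\min_{E_b}\Lambda_g=\sup_j\min_{G_j}\Lambda_g.
\end{equation}
The rotation by $\eta$ is minimal. So there are integers $R_1<R_2<\cdots$ such that any $R_j$ consecutive points of any of its orbits are $\frac1j$-dense in $[0,1]^{m+1}$. Let $\Tow(0)=1$ and $\Tow(i+1)=3^{\Tow(i)}$. Put $n_0=0$ and
\[
n_j=\Tow(2j+R_j)\ge jR_j,\qquad\delta_n=1/j\quad\text{for }n_{j-1}<n\le n_j.
\]
Let $\theta$ be given by Proposition \ref{machine} for this $E$ and $(\delta_n)$.

Cut the orbit of $x\in\Omega$ after each restart into \emph{stages}, numbered $0,1,2,\dots$. The vector $v$ is constant in each stage and advances by $\eta$ from one stage to the next. Every stage is finite, because $y_2>0$. We mark the coordinates of the initial point by a superscript $0$. If stage $i\ge1$ starts at time $t_i$, then at that time $c=0$, $y_1=0$ and $y_2=2^{-t_i}y_3^0$. Unless an alarm ends it earlier, the stage therefore has length
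\[
r_i=\lceil2^{t_i}/y_3^0\rceil\ge2^{t_i}\ge2^i.
\]
By Proposition \ref{machine}(2),
\begin{equation}\label{long}
\text{a stage $i\ge1$ with $\dist(v,E_b)\le1/j$ lasts at least $\min\{r_i,n_j\}$ steps.}
\end{equation}

\begin{lem}\label{types}
As $x$ ranges over $\Omega$, the sequence of the types of $x,T_\theta x,\dots,T_\theta^{n-1}x$ takes $e^{o(n)}$ values.
\end{lem}

\begin{proof}
Before time $n$, the head has the form $\{\rho^0+i\gamma\}$ or $\{i\gamma\}$, the coordinate $\zeta$ has the form $\{\zeta^0+i\gamma\}$, and each $v_l$ has the form $\{v_l^0+i\eta_l\}$, where $|i|\le n$. Each of these equals one of two affine functions of $x$, according to one linear inequality. The sum $y_1+y_2$ has the form $y_1^0+iy_2^0$ or $i2^{-i'}y_3^0$, where $0\le i,i'\le n$. So every comparison that can occur in the first $n$ types is decided by the position of $x$ relative to $O(n^2)$ hyperplanes. The dimension is fixed, so there are polynomially many such positions.

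Fix the position, the initial state of the machine, and the top $O(\log^3n)$ letters of its initial stacks. By Proposition \ref{machine}(3), these determine the types in stage $0$ up to time $n$. Later stages start from the standard configuration, so their types are determined too. This leaves $e^{O(\log^3n)}$ possibilities.
\end{proof}

Fix $g$, and write $\Lambda=\Lambda_g$. Let $N_n(x)$ be the number of times before $n$ at which $\sigma_0=1$. Let $S_n(x)$ be the sum of $\varphi$ over the first $n$ controls used on the orbit of $x$. Put
\[
L_n(x)=N_n(x)\log k+S_n(x).
\]
These three numbers depend only on the first $n$ types.

\begin{lem}\label{averages}
We have $\limsup_n\frac1n\sup_{x\in\Omega}L_n(x)\le\max_G\Lambda$. Moreover, every $x\in\Omega$, with $b$-coordinate $b$, satisfies
\[
\liminf_{n\to\infty}\frac{L_n(x)}n=\min_{E_b}\Lambda,\qquad\limsup_{n\to\infty}\frac{L_n(x)}n=\max_{E_b}\Lambda.
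\]
\end{lem}

\begin{proof}
\emph{Step 1. Restarts are uniformly rare.}
Among any $R_j$ consecutive stages there is one with $\dist(v,E_b)\le1/j$. If its number is at least $n_j$, it lasts at least $n_j\ge jR_j$ steps, by \eqref{long}. So the number $s_n$ of stages meeting $[0,n)$ is at most $n/j+n_j+R_j+1$, for every $j$. Thus $s_n=o(n)$ uniformly in $x$.

Let $v(i)$ be the value of $v$ at time $i$. Cut each stage into blocks of a Fibonacci length $N$ and a remainder, and apply \eqref{dk} to each block. This gives $L_n(x)=\sum_{i<n}\Lambda(v(i))+O(n/N+Ns_n)$. As $N$ is arbitrary,
\begin{equation}\label{avg}
L_n(x)=\sum_{i<n}\Lambda(v(i))+o(n)\qquad\text{uniformly in }x.
\end{equation}

\emph{Step 2. Little time is spent away from $E$.}
By Proposition \ref{machine}(1), every stage with $\dist((b,v),E)\ge\epsilon$, including stage $0$, lasts at most $C(\epsilon)$ steps. Such stages occupy at most $C(\epsilon)s_n=o(n)$ of the first $n$ steps. At all other times $\dist(v,G)<\epsilon$, so \eqref{avg} gives the first assertion.

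For fixed $b$, compactness of $E$ shows that $\dist(v,E_b)\to0$ as $\dist((b,v),E)\to0$. Hence all limit points of $L_n(x)/n$ lie between $\min_{E_b}\Lambda$ and $\max_{E_b}\Lambda$.

\emph{Step 3. Each value $\Lambda(v^*)$, $v^*\in E_b$, is a limit point.}
Fix $x$. Choose an integer $C\ge1$ such that $t_1\le\Tow(C)$, and such that $n+\lceil2^n/y_3^0\rceil\le3^n$ for $n\ge\Tow(C)$. Since $t_{i+1}\le t_i+r_i$, induction gives $t_i+r_i\le\Tow(C+i)$ for $i\ge1$.

For $j\ge C$, choose a stage $i\in[j,j+R_j)$ in which $|v-v^*|\le1/j$. Then $r_i\le n_j$. By \eqref{long}, this stage lasts $r_i\ge2^{t_i}$ steps, and it starts at time $t_i\ge j$. So it fills a proportion of $[0,t_i+r_i)$ that tends to $1$ as $j\to\infty$. By \eqref{avg}, $L_n(x)/n\to\Lambda(v^*)$ along these times $n=t_i+r_i$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{real}]
The types along an orbit do not depend on $\xi$. A cylinder of length $n$ in $\Omega$ is given by a sequence of $n$ types and by the first $N_n$ digits of $\xi$ in base $k$, and these digits are arbitrary. So the sum of $e^{S\varphi(s)}$ over the cylinders with a given sequence of types is $e^{L_n}$. The set $Q\setminus\Omega$ consists of a fixed number of cylinders of length $n$, each with $S\varphi(s)\le L_n(x^*)+O(1)$. By Lemmas \ref{types} and \ref{averages}, the latter used with $b=0$ for the lower bound,
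\[
P_{inv}(\varphi,Q,\C_\theta)=\limsup_{n\to\infty}\frac1n\sup_{x\in\Omega}L_n(x)=\max_G\Lambda.
\]

Next put $p=\sup_{x\in\Omega}\liminf_nL_n(x)/n$. By Lemma \ref{averages} and \eqref{fibres}, $p=\sup_j\min_{G_j}\Lambda$. Let $\lambda>\lambda'>p$. For any $N$, the cylinders in $\Omega$ of length $n\ge N$ with $L_n\le\lambda'n$ cover $\Omega$. Add the cylinders in $Q\setminus\Omega$ of one length $n\ge N$ with $L_n(x^*)\le\lambda'n$. By Lemma \ref{types}, the resulting cover $\mathcal G$ of $Q$ satisfies
\[
\sum_{s\in\mathcal G}e^{S\varphi(s)-\lambda|s|}\le\sum_{n\ge N}e^{o(n)-(\lambda-\lambda')n}.
\]
This tends to $0$ as $N\to\infty$, so $P_{\C_\theta}(\varphi,Q,Q)\le p$.

Finally, let $\lambda<p$. Choose $x$ and $N$ with $L_n(x)\ge\lambda n$ for all $n\ge N$. Let $I$ be the unit segment obtained from $x$ by letting $\xi$ vary in $[0,1)$. If a cylinder of length $n\ge N$ meets $I$, the intersection has length
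\[
k^{-N_n(x)}=e^{S\varphi(s)-L_n(x)}\le e^{S\varphi(s)-\lambda n}.
\]
Summing over any cover gives $M_{\C_\theta}(\varphi,Q,Q,\lambda)\ge1$. Hence $P_{\C_\theta}(\varphi,Q,Q)\ge p$.
\end{proof}

\begin{rem}
Several cells may carry the same control. Merging them changes neither formula in Proposition \ref{real}. Merging cannot increase either pressure, and both lower bounds use only the segments $I$, on which different digits of $\xi$ give different controls. So the pressures above also count the control words that are actually applied.
\end{rem}

\subsection{Proof of Theorem \ref{B}}

\begin{proof}[Proof of Theorem \ref{B}]
Apply Proposition \ref{real} to the sets given by Proposition \ref{maxmin}. For $g(\sigma)=\sum_it_i\sigma_i$ we have $\varphi=\varphi_t$ and $\Lambda_g(v)=\ell_v(t)$. This proves the first assertion.

Every pair of pressure functions is compatible, by Theorem \ref{A}. Conversely, let $(f,\bar f)$ be compatible. The convex function $\bar f$ is bounded above by some $C>0$ on $\{\|t\|_1\le1\}$. By \eqref{compat}, $\bar f(t)\le C\|t\|_1$ outside this set. So the compatible pair $(f(\cdot/C),\bar f(\cdot/C))$ obeys the growth bound when $\log k\ge C$. The potentials $C\varphi_i$ then realize $(f,\bar f)$.
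\end{proof}

\begin{ex}\label{ex1}
Let $m=1$.

(1) Let $k=2$, and let $(c_j)_{j\ge1}$ be any sequence in $(0,\log2]$. Put $f(t)=\sum_j2^{-j}\max\{|t|,c_j\}$. This function is convex and satisfies $f(\alpha t)\le\alpha f(t)$ for $\alpha\ge1$, so $(f,f)$ is compatible. It also obeys the growth bound. Hence, for some $\theta$, the two pressures agree and have a corner at every $c_j$.

(2) Let $k\ge8$, and let $f:[-1,1]\to[1,\log k-1]$ be any $1$-Lipschitz function. Then $f(t)=\sup_s(f(s)-|t-s|)$, where $s$ runs over the rationals in $[-1,1]$. Each term is the minimum of two functions $\ell_v$. By Proposition \ref{real} with $G=[0,1]^2$, for some $\theta$ the Pesin-Pitskel invariance pressure equals $f$ on $[-1,1]$. In particular, it can be strictly concave there, or monotone on no subinterval.
\end{ex}

\begin{rem}
Theorem \ref{B} prescribes the pressures on the span of $\varphi_1,\dots,\varphi_m$, and not on all of $C(U,\R)$. The maps in $U$ have different linear parts, so it makes no assertion about systems $x\mapsto Ax+Bu$. We have not tried to minimize the dimension.
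\end{rem}

\section{The roots of the two Bowen's equations}

In this section we deduce Theorem \ref{C} from Theorem \ref{A} and Proposition \ref{real}.

\begin{proof}[Proof of Theorem \ref{C}]
\emph{Step 1. {\rm(1)} implies {\rm(2)}.}
Homogeneity is immediate from \eqref{bowen}. Let $\lambda>d(a)$ and $\lambda'>\bar d(a')$, and put $\lambda''=(1/\lambda+1/\lambda')^{-1}$. Then
\[
-\lambda''\psi_{a+a'}=\frac{\lambda''}{\lambda}(-\lambda\psi_a)+\frac{\lambda''}{\lambda'}(-\lambda'\psi_{a'})
\]
is a convex combination. By Theorem \ref{A}, $P_\C(-\lambda''\psi_{a+a'},Q,Q)<0$, so $d(a+a')<\lambda''$. Letting $\lambda\to d(a)$ and $\lambda'\to\bar d(a')$ gives the first inequality in \eqref{harm}. The second follows in the same way.

\smallskip
\emph{Step 2. A max-min representation.}
Assume (2). By \eqref{harm}, neither function increases when all coordinates of $a$ are increased. By homogeneity, each is therefore positive everywhere or zero everywhere. Taking $a'=a$ gives $d\le\bar d$. Put
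\[
K=\{w\in[0,\infty)^m:\langle w,a\rangle\ge1/\bar d(a)\text{ for all }a\in(0,\infty)^m\}.
\]
For each positive rational vector $r$ with $d(r)>1$, put $K_r=\{w\in K:\langle w,r\rangle\le1\}$. With the convention $\sup\emptyset=0$, we claim that
\begin{equation}\label{roots}
\bar d(a)=\sup_{w\in K}\frac1{\langle w,a\rangle},\qquad d(a)=\sup_r\min_{w\in K_r}\frac1{\langle w,a\rangle}.
\end{equation}

If $\bar d=0$, then $K$ is empty. Otherwise $1/\bar d$ is positive, concave and homogeneous of degree $1$. A supergradient $w$ at $a$ then lies in $K$ and satisfies $\langle w,a\rangle=1/\bar d(a)$. This proves the first formula.

The second formula is trivial if $d=0$, so let $d>0$. Each $K_r$ is compact, and it contains a point with $\langle w,r\rangle=1/\bar d(r)<1$. Fix $a$, and let $M_r=\max_{K_r}\langle w,a\rangle$. By the Lagrange multiplier theorem for convex problems, there is $\lambda\ge0$ with
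\[
\langle w,a\rangle\le M_r+\lambda(\langle w,r\rangle-1)\qquad\text{for all }w\in K.
\]
Since $K+[0,\infty)^m\subset K$, the vector $\lambda r-a$ is non-negative. For $\lambda'>\lambda$, the vector $a'=\lambda'r-a$ is thus positive, and $1/\bar d(a')=\min_K\langle w,a'\rangle\ge\lambda-M_r$. By \eqref{harm},
\[
\lambda'>\frac{\lambda'}{d(r)}=\frac1{d(a+a')}\ge\frac1{d(a)}+\lambda-M_r.
\]
Letting $\lambda'\to\lambda$ gives $1/M_r\le d(a)$.

Conversely, let $0<c<c'<d(a)$, and choose a rational $r$ with $ca<r<c'a$ in every coordinate. Then $d(r)\ge d(c'a)>1$ and $M_r\le1/c$. Letting $c\to d(a)$ proves \eqref{roots}.

\smallskip
\emph{Step 3. {\rm(2)} implies {\rm(1)}.}
Take any $k\ge2$ with $\log k\ge\bar d(1,\dots,1)$, and use the system of section 4. For $u\in U$, let $\iota(u)$ be the first index $i$ with $\varphi_i(u)=1$, and let $\iota(u)=m$ if there is none. Let $\psi_i$ be the indicator function of $\{\iota=i\}$. For a probability vector $p\in\R^m$ and $0\le h\le\log k$, put
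\[
v(p,h)=(h/\log k,\ p_1,\ p_1+p_2,\ \dots,\ p_1+\dots+p_m).
\]
The potential $-\lambda\psi_a$ has the form $g(\varphi_1,\dots,\varphi_m)$, with
\[
\Lambda_g(v(p,h))=h-\lambda\langle p,a\rangle.
\]

Send $w\in K$ to $v(p,h)$, where $p=w/\|w\|_1$ and $h=1/\|w\|_1\le\bar d(1,\dots,1)$. Let $G_0$ be the set of all points $v(p,0)$, and let $G$ be the union of $G_0$ and the image of $K$. The set $G$ is compact, since $K$ is closed and $h\to0$ as $w\to\infty$. Let $G_1,G_2,\dots$ list $G_0$ and the images of the sets $K_r$, with repetitions if needed. Take $\theta$ from Proposition \ref{real}.

The number $\langle p,a\rangle$ lies between $\min_ia_i$ and $\max_ia_i$. So the roots of the two equations \eqref{bowen} for $\psi_a$ are
\[
\sup_j\min_{v(p,h)\in G_j}\frac h{\langle p,a\rangle}\qquad\text{and}\qquad\max_{v(p,h)\in G}\frac h{\langle p,a\rangle}.
\]
The ratio $h/\langle p,a\rangle$ vanishes on $G_0$ and equals $1/\langle w,a\rangle$ at the image of $w$. By \eqref{roots}, the roots are $d(a)$ and $\bar d(a)$.
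\end{proof}

\begin{ex}
If $\bar d$ is homogeneous of degree $-1$ and satisfies the second inequality in \eqref{harm}, then $(c\bar d,\bar d)$ satisfies (2) for every $c\in[0,1]$. So the ratio of the two roots can be any constant in $[0,1]$.

For $m=2$, the functions $d(a)=1/\max\{a_1,a_2\}$ and $\bar d(a)=1/\min\{a_1,a_2\}$ also satisfy (2). Here the roots agree for $\psi=1$, while $\bar d/d$ is unbounded. Thus the restriction to finite covers in \cite[Corollary 4.7]{ycyz} cannot be removed, even up to a constant factor, for polyhedral partitions whose two invariance entropies are equal and positive.
\end{ex}

\begin{thebibliography}{BBKPT01}

\bibitem[AG22]{ag22} M. Andersson and P.-A. Guih\'eneuf, Historic behaviour vs. physical measures for irrational flows with multiple stopping points, \emph{Adv. Math.} \textbf{409} (2022), 108626.

\bibitem[BS00]{bs00} L. Barreira and J. Schmeling, Sets of ``non-typical'' points have full topological entropy and full Hausdorff dimension, \emph{Israel J. Math.} \textbf{116} (2000), 29--70.

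\bibitem[BBKPT01]{bbkpt01} V. Blondel, O. Bournez, P. Koiran, C. Papadimitriou and J. Tsitsiklis, Deciding stability and mortality of piecewise affine dynamical systems, \emph{Theoret. Comput. Sci.} \textbf{255} (2001), 687--696.

\bibitem[Bow73]{b73} R. Bowen, Topological entropy for noncompact sets, \emph{Trans. Amer. Math. Soc.} \textbf{184} (1973), 125--136.

\bibitem[Bow79]{b79} R. Bowen, Hausdorff dimension of quasi-circles, \emph{Publ. Math. Inst. Hautes \'Etudes Sci.} \textbf{50} (1979), 11--25.

\bibitem[Buz09]{buz09} J. Buzzi, Maximal entropy measures for piecewise affine surface homeomorphisms, \emph{Ergodic Theory Dynam. Systems} \textbf{29} (2009), 1723--1763.

\bibitem[COT17]{cot17} J. Cassaigne, N. Ollinger and R. Torres-Avil\'es, A small minimal aperiodic reversible Turing machine, \emph{J. Comput. System Sci.} \textbf{84} (2017), 288--301.

\bibitem[CK09]{ck09} F. Colonius and C. Kawan, Invariance entropy for control systems, \emph{SIAM J. Control Optim.} \textbf{48} (2009), 1701--1721.

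\bibitem[CSC19]{csc19} F. Colonius, A. Santana and J. Cossich, Invariance pressure for control systems, \emph{J. Dynam. Differential Equations} \textbf{31} (2019), 1--23.

\bibitem[Eva84]{eva84} L. C. Evans, Some min-max methods for the Hamilton-Jacobi equation, \emph{Indiana Univ. Math. J.} \textbf{33} (1984), 31--50.

\bibitem[Her79]{her79} M. Herman, Sur la conjugaison diff\'erentiable des diff\'eomorphismes du cercle \`a des rotations, \emph{Publ. Math. Inst. Hautes \'Etudes Sci.} \textbf{49} (1979), 5--233.

\bibitem[Hoo66]{hoo66} P. Hooper, The undecidability of the Turing machine immortality problem, \emph{J. Symbolic Logic} \textbf{31} (1966), 219--234.

\bibitem[HZ18]{hz18} Y. Huang and X. Zhong, Carath\'eodory-Pesin structures associated with control systems, \emph{Systems Control Lett.} \textbf{112} (2018), 36--41.

\bibitem[JKL14]{jkl14} J. Jaerisch, M. Kesseb\"ohmer and S. Lamei, Induced topological pressure for countable state Markov shifts, \emph{Stoch. Dyn.} \textbf{14} (2014), 1350016.

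\bibitem[Koi01]{koi01} P. Koiran, The topological entropy of iterated piecewise affine maps is uncomputable, \emph{Discrete Math. Theor. Comput. Sci.} \textbf{4} (2001), 351--356.

\bibitem[KCG94]{kcg94} P. Koiran, M. Cosnard and M. Garzon, Computability with low-dimensional dynamical systems, \emph{Theoret. Comput. Sci.} \textbf{132} (1994), 113--128.

\bibitem[KR06]{kr06} B. Kruglikov and M. Rypdal, Entropy via multiplicity, \emph{Discrete Contin. Dyn. Syst.} \textbf{16} (2006), 395--410; arXiv:math/0505019.

\bibitem[KQ22]{kq22} T. Kucherenko and A. Quas, Flexibility of the pressure function, \emph{Comm. Math. Phys.} \textbf{395} (2022), 1431--1461.

\bibitem[Moo90]{moo90} C. Moore, Unpredictability and undecidability in dynamical systems, \emph{Phys. Rev. Lett.} \textbf{64} (1990), 2354--2357.

\bibitem[NEMM04]{nemm04} G. Nair, R. Evans, I. Mareels and W. Moran, Topological feedback entropy and nonlinear stabilization, \emph{IEEE Trans. Automat. Control} \textbf{49} (2004), 1585--1597.

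\bibitem[PP84]{pp84} Ya. Pesin and B. Pitskel, Topological pressure and the variational principle for noncompact sets, \emph{Funct. Anal. Appl.} \textbf{18} (1984), 307--318.

\bibitem[SS94]{ss94} H. Siegelmann and E. Sontag, Analog computation via neural networks, \emph{Theoret. Comput. Sci.} \textbf{131} (1994), 331--360.

\bibitem[XC15]{xc15} Z. Xing and E. Chen, Induced topological pressure for topological dynamical systems, \emph{J. Math. Phys.} \textbf{56} (2015), 022707.

\bibitem[YCYZ23]{ycyz} R. Yang, E. Chen, J. Yang and X. Zhou, Bowen's equations for invariance pressure of control systems, arXiv:2309.01628.

\bibitem[ZH19]{zh19} X. Zhong and Y. Huang, Invariance pressure dimensions for control systems, \emph{J. Dynam. Differential Equations} \textbf{31} (2019), 2205--2222.

\end{thebibliography}

\end{document}
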